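\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}

\begin{document}
\title{Inferential Privacy for Affiliated Data Beyond Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghosh and Kleinberg showed that for a database of positively affiliated bits,
the worst inferential privacy loss allowed by $\eps$-differential privacy is
attained by a \emph{separable} event: one whose probability factors over the
individuals, such as a tail event of the noisy sum. They asked for an extension
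to non-binary records. We determine the finite distributive lattices of records
for which the result survives up to a constant factor in $\eps$.

Suppose that separable events cause an inferential loss of at most $t$ to every
individual. The \emph{margin} is the factor by which $\eps$ must be reduced, in
the worst case over affiliated priors, for all events to meet the same target.
For bits it is $1$. For totally ordered records with at least three values, we
prove that it is at least $2$ and at most $\min\{2e^{3t},\,8+2\log_2(1+t)\}$,
however many values there are. It equals $2$ for three values, and it tends to
$2$ as $t\to0$. For every finite distributive lattice that is not totally
ordered, including pairs of bits, the margin is infinite. For records of
$d\ge2$ bits a comparison becomes possible if the target is also relaxed, and
the least relaxation that works is a factor of exactly $2$. Finally, we show
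that even for bits, affiliation cannot be weakened to association.
\end{abstract}

\section{Introduction}

When the records in a database are correlated, a published statistic can reveal
more about a person than her own record contributed to it. Differential
privacy~\cite{DMNS} limits the effect of her record on the output. A regulator
who cares about what an observer can conclude about her needs a bound on a
different quantity: the change in the observer's odds between two possible
values of that record. Ghosh and Kleinberg~\cite{GK} call this quantity
\emph{inferential privacy}, and they study its worst value over all
$\eps$-differentially private mechanisms, for a given prior.

This worst value is the optimum of a program with a variable for every
database. The first main theorem of~\cite{GK} solves the program when the
records are bits and the prior is positively affiliated. The worst event is one
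whose probability is proportional to $\exp(\pm\eps\sum_i x_i)$, and the Laplace
mechanism for the sum has such events in its tails. Most records, however, are
not bits. They are income brackets, stages of a disease, or lists of several
attributes. The conclusion of~\cite{GK} asks for an extension to such data, and
this paper shows how far an extension can go.

\paragraph{Separable events.}
Call an event \emph{separable} if its probability on database $\x$ has the form
$\prod_i m_i(x_i)$. Tail events of noisy sums $\sum_i\phi_i(x_i)+\mathrm{Laplace}$
are separable for all scores $\phi_i$. So are the outcomes of mechanisms in the
local model~\cite{KLNRS}, where each person randomizes her own record. In the
language of spin systems, observing a separable event applies an external field
and leaves the interactions unchanged. Observing a general event may also
create interactions among arbitrarily many individuals. The theorem
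of~\cite{GK} implies that for affiliated bits this extra freedom is of no use to
the adversary. Thus a regulator need only examine the response of the prior to
external fields.

\paragraph{What changes with a third value.}
Arrange a population in a large square grid, and let each record be $-1$, $0$ or
$1$. One further person, the target, has one of two values. If her value is
high, a random fraction $p$ of the rows are set to $1$. If it is low, a random
fraction $p$ of the columns are set to $-1$. All other records are $0$. The
distribution of any single record moves by $p$ in total variation between the
two cases, so a bounded score summed over the grid moves by at most $p$ per
person. Yet rows and columns hardly overlap. To turn a database of one kind
into a database of the other, one must change a fraction of about $2p$ of the
records. A mechanism that looks at the whole grid can therefore leak nearly
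twice as much. One might expect further values to make the gap grow. It turns
out that when the values are totally ordered and the privacy target is
stringent, this example is the worst there is.

\paragraph{Our results.}
Let the records lie in a finite distributive lattice $X$. Suppose a regulator
has checked that, at some differential privacy parameter, no separable event
causes anyone an inferential loss above $t$. The \emph{margin} $\kappa(X,t)$ is
the least factor by which she must reduce the parameter to be sure that no event
at all does so, given only that the prior is affiliated
(Definition~\ref{def:margin}). For bits the margin is $1$, by~\cite{GK}.

Our first result (Theorems~\ref{t:upper} and~\ref{t:lower}) concerns a chain,
that is, a totally ordered set, with $q\ge3$ elements. For every $t>0$,
\[
 2\;\le\;\kappa(X,t)\;\le\;
 \min\bigl\{\log_2(2q-2),\;\;2e^{3t},\;\;8+2\log_2(1+t)\bigr\}.
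\]
So the margin is exactly $2$ when $q=3$. For each target it is bounded
independently of $q$, and it tends to $2$ as $t\to0$, uniformly in $q\ge 3$. For
comparison, the proof in~\cite{GK}, applied directly to a chain, gives the
factor $q-1$.

Our second result (Theorem~\ref{t:lattice}) is that $\kappa(X,t)=\infty$ for
every $t>0$ whenever $X$ is not a chain. Already for records of two bits, a
mechanism with an arbitrarily small parameter can exceed a target that all
separable events meet at a fixed parameter. The failure has a precise size
(Theorem~\ref{t:attributes}). With $d$ binary attributes, the worst loss at
parameter $\eps$ is at most twice the worst separable loss at parameter $d\eps$.
For $d\ge2$, the word ``twice'' cannot be improved, whatever factor replaces
$d$. Moreover, the product of the two factors must be at least $\sqrt d$.

Our third result (Theorem~\ref{t:assoc}) concerns the hypothesis on the prior.
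An example in~\cite[Appendix~A.1]{GK} shows that pairwise positive correlation
is too weak. We rule out association, which requires \emph{all} pairs of
increasing functions to be non-negatively correlated. For any two privacy
parameters there are associated priors on bits under which separable events at
the first leak barely more than they would for independent data, while some
mechanism at the second leaks as much as we please.

\paragraph{Techniques.}
The upper bounds use two independent copies of the database. Given the
unordered pair of values at each position, all that remains unknown is which
copy holds the larger one. This is a system of affiliated bits, regardless of
$q$. We then let the second copy choose an external field for the first. The
main difficulty is that the normalizing constant depends on the second copy,
and the three upper bounds come from three ways of controlling this dependence.
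The second and third results come from one construction with two hidden bits.
No external field of bounded strength can switch the first bit on and the second
off, but a mechanism that counts parities can.

\paragraph{Related work.}
The closest work is~\cite{GK}, and we know of no earlier extension of its
theorem on affiliated priors to non-binary records. Inferential guarantees for
restricted priors are also the subject of Pufferfish privacy~\cite{KM} and
Bayesian differential privacy~\cite{YSN}. Song, Wang and Chaudhuri~\cite{SWC}
calibrate noise to the correlations, and Bai et al.~\cite{Bai} convert
differential privacy into Pufferfish privacy using influence curves. In the
local model, Chakrabarti et al.~\cite{CGSSY} treat Markov chain priors, and
Jayawardana et al.~\cite{JUDT} estimate the leakage between pairs of attributes
with large alphabets. These works bound the leakage of a class of mechanisms or
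design mechanisms that limit it. Our question is whether the separable events
already contain the worst case.

Duplicating a spin system is a classical route to correlation
inequalities~\cite{Leb}, and conditioning on unordered pairs of values underlies
Sheffield's cluster swapping~\cite{She}. Lemma~\ref{l:swap} is a version of that
idea. Parity is used in~\cite{KLNRS} to separate the local and central models
for learning, and in~\cite[Appendix~A.1]{GK} with a prior that is not
associated. Our construction embeds it in an affiliated prior. The example for
$\sqrt d$ resembles the usual hard instances of multiparty set disjointness.

\section{Defining the Margin}

Throughout, $X$ is a finite distributive lattice with at least two elements, and
$X^n$ is ordered coordinatewise. ``Increasing'' means non-decreasing. We write
$\rho(f)$ for the mean of $f$ under a distribution $\rho$. To \emph{tilt} $\rho$
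by a positive function $m$ is to pass to the distribution proportional to
$\rho(\x)m(\x)$. The prior is $\mu$, the target individual is $a$, and $\mu^z$
is $\mu$ conditioned on $x_a=z$. We condition only on values of positive
probability.

\paragraph{General and separable guarantees.}
A function $m:X^n\to(0,\infty)$ is \emph{$\eps$-smooth} if
$m(\x)\le e^\eps m(\x')$ whenever $\x$ and $\x'$ differ in one record. Up to
scaling, these are exactly the functions $\x\mapsto\Pr(\mathcal M(\x)\in S)$,
where $\mathcal M$ is $\eps$-differentially private and the event $S$ has
positive probability. Indeed, if $m$ is $\eps$-smooth and $\lambda>0$ is small,
then outputting $1$ with probability $\lambda m(\x)$, and $0$ otherwise, is
$\eps$-differentially private. By Bayes' rule, the worst inferential privacy
parameter for $a$ in the sense of~\cite{GK} is
\begin{equation}\label{e:nu}
 \nu_a(\eps)=\max\Bigl\{\ln\frac{\mu^{z_1}(m)}{\mu^{z_0}(m)}\;:\;
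 z_0,z_1\in X,\ m\text{ is $\eps$-smooth}\Bigr\}.
\end{equation}
Let $\sigma_a(\eps)$ be the same maximum restricted to \emph{separable}
functions $m(\x)=\prod_i m_i(x_i)$. Equivalently, $\sigma_a(\eps)$ is the worst
parameter among mechanisms in which each individual independently applies an
$\eps$-differentially private randomizer to her own record. Put
$\nu(\eps)=\max_a\nu_a(\eps)$ and $\sigma(\eps)=\max_a\sigma_a(\eps)$. Clearly
$\sigma_a(\eps)\le\nu_a(\eps)$. Also $\sigma_a(\eps)\ge\eps$ unless $x_a$ is
constant.

\paragraph{Positive affiliation.}
A distribution $\mu$ on a finite distributive lattice is \emph{(positively)
affiliated} if $\mu(\x\vee\y)\,\mu(\x\wedge\y)\ge\mu(\x)\,\mu(\y)$ for all
$\x,\y$. Its support is then a sublattice. Affiliation is preserved by
conditioning on a sublattice and, on a product of chains, by separable tilts.
We use the following standard facts.

\begin{lemma}[\cite{FKG,KR,MW}]\label{l:fkg}
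Let $\mu$ be affiliated, and let $f,g$ be increasing on its support.
\begin{enumerate}
\item[(a)] $\mu(fg)\ge\mu(f)\mu(g)$.
\item[(b)] If the lattice is a product of chains and $I$ is a set of
coordinates, then the law of $\x_I$ is affiliated, and $\E[f\mid\x_I]$ is
increasing on its support.
\end{enumerate}
\end{lemma}

\begin{definition}\label{def:margin}
For $t>0$, the \emph{margin} $\kappa(X,t)$ is the infimum of the numbers
$\kappa\ge1$ such that, for every $n$, every affiliated prior on $X^n$ and every
$\eps>0$,
\[
 \sigma(\kappa\eps)\le t\quad\Longrightarrow\quad\nu(\eps)\le t .
\]
It is infinite if there is no such number.
\end{definition}

\section{Affiliated Distributions on Chains}\label{s:chains}

How much must a regulator allow for non-separable events when the records are
totally ordered? The first theorem of this section gives three sufficient
conditions. The second shows that the constant $2$ in them cannot be lowered.

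\begin{theorem}\label{t:upper}
Let $X$ be a chain with $q$ elements and let $\mu$ be an affiliated prior on
$X^n$. Let $\eps,B>0$ and $t\ge\sigma(B)$. Then $\nu_a(\eps)\le\sigma_a(B)$ for
every individual $a$, provided that at least one of the following holds:
\[
 \text{(i) } B\ge\eps\log_2(2q-2),\qquad
 \text{(ii) } B\ge2e^{3t}\eps,\qquad
 \text{(iii) } B\ge\bigl(8+2\log_2(1+t)\bigr)\eps .
\]
\end{theorem}

\begin{theorem}\label{t:lower}
If $X$ is a chain with at least three elements, then $\kappa(X,t)\ge2$ for every
$t>0$.
\end{theorem}

\subsection{Comparing two copies of the database}

To prove Theorem~\ref{t:upper}, fix $a$, an $\eps$-smooth function $m$, and two
distinct possible values $z_0,z_1$ of $x_a$. (If $x_a$ is constant, there is
nothing to prove.) Reversing the order of $X$ changes neither affiliation nor
the guarantees, so we may assume $z_0<z_1$. Abbreviate $\mu^{z_j}$ to $\mu^j$.
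We must show that
\begin{equation}\label{e:goal}
 \mu^1(m)\le e^{\sigma_a(B)}\mu^0(m).
\end{equation}

\begin{lemma}\label{l:swap}
Suppose that $\Phi(\x,\y)$ does not decrease when entries $x_i<y_i$ are
exchanged between $\x$ and $\y$, for any $i$. If $\x^0\sim\mu^0$ and
$\x^1\sim\mu^1$ are independent, then
$\E\,\Phi(\x^1,\x^0)\ge\E\,\Phi(\x^0,\x^1)$.
\end{lemma}

\begin{proof}
Group the pairs $(\x,\y)$ with $\{x_a,y_a\}=\{z_0,z_1\}$ according to
$\mathbf u=\x\wedge\y$ and $\mathbf v=\x\vee\y$. Fix a group and let
$D=\{i:u_i<v_i\}$, so that $a\in D$. For $S\subseteq D$, let $\x^S$ agree with
$\mathbf v$ on $S$ and with $\mathbf u$ elsewhere. Since $X$ is a chain, the
pairs in the group are exactly $(\x^S,\x^{D\setminus S})$.

The weight $w(S)=\mu(\x^S)\mu(\x^{D\setminus S})$ satisfies the affiliation
inequality on the subsets of $D$, because each of its two factors does. The
function $f(S)=\Phi(\x^S,\x^{D\setminus S})$ is increasing. So is the function
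$g(S)$ that equals $1$ if $a\in S$ and $-1$ otherwise. Since
$w(S)=w(D\setminus S)$, we have $\sum_S w(S)g(S)=0$. Lemma~\ref{l:fkg}(a) now
gives $\sum_S w(S)f(S)g(S)\ge0$. Sum over the groups and divide by
$\Pr(x_a=z_0)\Pr(x_a=z_1)$.
\end{proof}

A \emph{kernel} is a positive function $K(\x,\y)=\prod_iK_i(x_i,y_i)$. For each
$\y$, the function $K(\cdot,\y)$ is separable. Given a reference distribution
$\rho$, put $Z(\y)=\rho(K(\cdot,\y))$. For a coordinate $i$, values $u<v$, and
remaining coordinates $\y_{-i}$, define the \emph{surplus}
\[
 \Delta=\ln\frac{K_i(v,u)}{K_i(u,v)}-\ln\frac{Z(u,\y_{-i})}{Z(v,\y_{-i})}.
\]
If $p'$ denotes the law of $x_i$ when $\rho$ is tilted by
$K(\cdot,(v,\y_{-i}))$, then
\begin{equation}\label{e:Z}
 \frac{Z(u,\y_{-i})}{Z(v,\y_{-i})}=\sum_{s\in X}p'(s)\frac{K_i(s,u)}{K_i(s,v)}.
\end{equation}

\begin{lemma}\label{l:compare}
Inequality~\eqref{e:goal} holds if there is a kernel whose surplus is always at
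least $\eps$, and either
\begin{enumerate}
\item[(a)] $\rho=\mu^0$ and every $K(\cdot,\y)$ is $B$-smooth, or
\item[(b)] $\rho=\mu$ and every $K(\cdot,\y)$ is increasing and $(B/2)$-smooth.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi(\x,\y)=K(\x,\y)m(\y)/Z(\y)$. Exchanging $x_i=u$ with $y_i=v>u$
multiplies $\Phi$ by $e^\Delta\, m(u,\y_{-i})/m(v,\y_{-i})$, which is at least
$1$. With $Z^j(\y)=\mu^j(K(\cdot,\y))$, Lemma~\ref{l:swap} reads
$\mu^1(mZ^0/Z)\le\mu^0(mZ^1/Z)$. Hence, for some $\y$ and $\y'$,
\begin{equation}\label{e:two}
 \frac{\mu^1(m)}{\mu^0(m)}\le
 \frac{\mu^1(k)}{\rho(k)}\cdot\frac{\rho(k')}{\mu^0(k')},
 \qquad\text{where } k=K(\cdot,\y),\quad k'=K(\cdot,\y').
\end{equation}
In case (a), the right side equals $\mu^1(k)/\mu^0(k)\le e^{\sigma_a(B)}$.

In case (b), let $\top$ and $\bot$ be the largest and smallest possible values
of $x_a$. Then
\[
 \frac{\mu^1(k)}{\mu(k)}\le\frac{\mu^\top(k)}{\mu(k)}
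 \le\frac{\mu^\top(kk')}{\mu(kk')},
 \qquad
 \frac{\mu^0(k')}{\mu(k')}\ge\frac{\mu^\bot(k')}{\mu(k')}
 \ge\frac{\mu^\bot(kk')}{\mu(kk')}.
\]
In each chain of inequalities the first step is Lemma~\ref{l:fkg}(b). The second
is Lemma~\ref{l:fkg}(a), applied to $k'$ and $\one[x_a=\top]$ under $\mu$ tilted
by $k$, and to $k$ and $-\one[x_a=\bot]$ under $\mu$ tilted by $k'$,
respectively. So the right side of~\eqref{e:two} is at most
$\mu^\top(kk')/\mu^\bot(kk')$. This is at most $e^{\sigma_a(B)}$, because $kk'$
is separable and $B$-smooth.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper} under condition (i)]
Let $\psi$ be the odd, increasing function on the integers with
$\psi(j)=1+\frac12\log_2j$ for $j\ge1$. We claim that for all integers $u<v$ and
$s$,
\begin{equation}\label{e:psi}
 \psi(s-u)-\psi(s-v)\le2\psi(v-u)-1=\log_2\bigl(2(v-u)\bigr).
\end{equation}
If $u<s<v$, the left side is $2+\frac12\log_2\bigl((s-u)(v-s)\bigr)$, and
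$(s-u)(v-s)\le(v-u)^2/4$. If $s=v$, it is $\psi(v-u)$, which suffices because
$\psi(v-u)\ge1$. If $s>v$, it is at most $\frac12\log_2(1+v-u)\le\psi(v-u)$. The
cases $s\le u$ are symmetric.

Identify $X$ with $\{0,\dots,q-1\}$, and take $\rho=\mu^0$ and
$\ln K_i(x,y)=\eps\,\psi(x-y)$. The first term of the surplus is
$2\eps\psi(v-u)$, so \eqref{e:Z} and~\eqref{e:psi} give $\Delta\ge\eps$. As $x$
ranges over $X$, the value $\psi(x-y)$ varies by
$\psi(y)-\psi(y-q+1)$. By~\eqref{e:psi} this is at most $\log_2(2q-2)$. Thus
$K(\cdot,\y)$ is $B$-smooth, and Lemma~\ref{l:compare}(a) applies.
\end{proof}

\begin{remark}
For $q=2$ this kernel is proportional to $\exp(\eps\sum_ix_i)$ as a function of
$\x$, and we recover the worst case found in~\cite{GK}. The proof used no
information about the distribution $p'$ in~\eqref{e:Z}. The hypothesis
$\sigma(B)\le t$ limits how far $p'$ can be from the untilted marginal, and this
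is what removes the dependence on $q$. Appendix~\ref{a:chains} gives the proofs
under conditions (ii) and (iii).
\end{remark}

\subsection{Three values force a factor of two}

For the lower bound we attach many independent blocks of individuals to the
target. Call two distributions $\alpha^0,\alpha^1$ on $X^N$ an
\emph{affiliated pair} if $(j,\mathbf w)\mapsto\frac12\alpha^j(\mathbf w)$ is
affiliated on $\{0,1\}\times X^N$.

\begin{lemma}\label{l:amplify}
Let $\alpha^0,\alpha^1$ be an affiliated pair, where $X$ need not be a chain.
Let $T$ be the sum, over the coordinates, of the total variation distances
between their marginals. Let $F$ be a function on $X^N$ that changes by at most
$1$ when one record changes, and put $W=\alpha^1(F)-\alpha^0(F)$. Then there are
affiliated priors $\mu_1,\mu_2,\dots$ such that for every fixed $b>0$, the
guarantees under $\mu_J$ satisfy
\[
 \nu(b/J)\ge bW-o(1),\qquad\sigma(b/J)\le bT+o(1)\qquad(J\to\infty).
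\]
\end{lemma}

\begin{proof}
Fix $z_0<z_1$ in $X$. Under $\mu_J$, choose a fair bit $j$, set $x_a=z_j$, and
draw $J$ independent blocks $\mathbf w^1,\dots,\mathbf w^J$ from $\alpha^j$. This
prior is affiliated, since the defining inequality is preserved by products. Put
$\eps=b/J$. By Hoeffding's lemma, any function $f$ whose range has length at most
$N\eps$ satisfies
\[
 0\le\ln\alpha^j(e^f)-\alpha^j(f)\le N^2\eps^2/8 .
\]
Summed over the $J$ blocks, this error is $O(1/J)$.

The function $m=\exp\bigl(\eps\sum_lF(\mathbf w^l)\bigr)$ is $\eps$-smooth, and
it gives $\nu_a(\eps)\ge bW-O(1/J)$. Now let $m$ be separable and
$\eps$-smooth. The mean of $\sum_i\ln m_i$ over one block differs by at most
$\eps T$ between $\alpha^0$ and $\alpha^1$. So
$\sigma_a(\eps)\le\eps+bT+O(1/J)$.

Finally, let $i\ne a$. Given $x_a$, conditioning further on $x_i$ changes the
law of one block only. It therefore changes the mean of a separable
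$\eps$-smooth function by a factor of at most $e^{N\eps}$. Averaging over $x_a$
gives $\sigma_i(\eps)\le\sigma_a(\eps)+2N\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Name three elements of $X$ as $-1<0<1$, and fix $p\in(0,1)$. A block is an
$L\times L$ grid. Under $\alpha^1$, each row independently is all $1$ with
probability $p$ and all $0$ otherwise. Under $\alpha^0$, each column
independently is all $-1$ with probability $p$ and all $0$ otherwise. Each
$\alpha^j$ is a product measure on a sublattice. Every grid in the support of
$\alpha^1$ lies above every grid in the support of $\alpha^0$. Hence the pair is
affiliated. Also $T=pL^2$.

Let $F$ be the Hamming distance to the set of grids in the support of $\alpha^0$
with at least $(p-p^2)L$ non-zero columns. By the law of large numbers,
$\alpha^0(F)=o(L^2)$ as $L\to\infty$. A grid with $r$ rows of $1$'s and a grid
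with $c$ columns of $-1$'s agree in exactly $(L-r)(L-c)$ entries. Therefore
\[
 \alpha^1(F)\ge L^2\bigl(1-(1-p)(1-p+p^2)\bigr)=pL^2(2-2p+p^2).
\]
Given $\kappa<2$, we can thus choose $p$ and $L$ so that $W>\kappa T$. Choose
$b$ with $\kappa bT<t<bW$. For large $J$, Lemma~\ref{l:amplify} gives
$\sigma(\kappa b/J)\le t<\nu(b/J)$.
\end{proof}

\section{Affiliated Distributions on Other Lattices}\label{s:lattices}

If $X$ is not a chain, the adversary may try to tell apart two incomparable
values of the target's record, such as $(1,0)$ and $(0,1)$. The best evidence
then points upward for one attribute and downward for the other. We construct
priors under which no separable event supplies both kinds of evidence at once.

\begin{theorem}\label{t:lattice}
Suppose that the finite distributive lattice $X$ is not a chain. For all
$\eps,B,\theta,\delta>0$ there is an affiliated prior on some $X^n$ such that
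\[
 \nu_a(\eps)\ge2\theta-\delta,\qquad
 \sigma_a(B)\le B+\theta+\delta,\qquad
 \sigma_i(B)\le B+\delta\quad\text{for }i\ne a .
\]
Consequently $\kappa(X,t)=\infty$ for every $t>0$.
\end{theorem}

The construction consists of two hidden bits $c=(c_1,c_2)$, which are not part
of the database, and a crowd $\xi$ of binary records.

\begin{lemma}\label{l:parity}
For all $\eps,B,\eta>0$ there are an affiliated distribution of $(c,\xi)$ with
full support on some $\{0,1\}^2\times\{\pm1\}^{n'}$, and an $\eps$-smooth
function $m_*(\xi)$, with the following properties.
\begin{enumerate}
\item[(a)] $\Pr(c=(0,1))\ge1-\eta$.
\item[(b)] After tilting by $m_*$, $\Pr(c=(1,0))\ge1-\eta$.
\item[(c)] After tilting by any separable $B$-smooth function of $\xi$,
$\Pr(c=(1,0))\le\eta$.
\item[(d)] Flipping one entry of $\xi$ changes the probability of $(c,\xi)$ by a
factor of at most $e^\eta$.
\end{enumerate}
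\end{lemma}

\begin{proof}
Put $\tau=\tanh(\eps/2)$, and choose $N\ge3$ with $\tanh(B/2)^N\le\tau/4$. For
$s\in\{\pm1\}^N$ let
\[
 Q(s)=\prod_is_i,\qquad H(s)=\sum_{i<j}s_is_j+N\sum_is_i .
\]
Raising one coordinate increases $H$ by at least $2$ and changes $Q$ by $\pm2$.
Every mixed second difference of $H$ equals $4$, and those of $Q$ are $\pm4$. So
both $H+Q$ and $H-Q$ are increasing and supermodular.

Let $\xi$ consist of $J$ blocks $\xi^1,\dots,\xi^J\in\{\pm1\}^N$, and let
$\bar H$ and $\bar Q$ be the averages of $H$ and $Q$ over the blocks. For a
parameter $\Lambda>0$, give $(c,\xi)$ probability proportional to
\begin{equation}\label{e:gibbs}
 \exp\Bigl(\Lambda c_1\bigl(\bar H+\bar Q-\tfrac\tau2\bigr)
 +\Lambda c_2\bigl(\bar H-\bar Q+\tfrac\tau2\bigr)\Bigr).
\end{equation}
All mixed second differences of the exponent are non-negative, so this
distribution is affiliated. Let
$m_*=\exp\bigl(\frac\eps2\sum_lQ(\xi^l)\bigr)$, which is $\eps$-smooth.

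Consider a tilt $m(\xi)$ that is a product over the blocks. Let $h$ and $g$ be
the means of $\bar H$ and $\bar Q$ under the \emph{uniform} distribution tilted
by $m$. The blocks are independent under that distribution. So by Hoeffding's
lemma, the law of $c$ under~\eqref{e:gibbs} tilted by $m$ is proportional to
\begin{equation}\label{e:cweights}
 \exp\Bigl(\Lambda c_1\bigl(h+g-\tfrac\tau2\bigr)
 +\Lambda c_2\bigl(h-g+\tfrac\tau2\bigr)+O(1/J)\Bigr),
\end{equation}
where the implied constant depends only on $N$ and $\Lambda$. We evaluate this
in three cases, omitting the $O(1/J)$ term.

If $m=1$, then $h=g=0$. The value $(0,1)$ has weight $e^{\Lambda\tau/2}$, and
each other value has weight at most $1$.

If $m=m_*$, each block has density $1+\tau Q$ with respect to the uniform
distribution. Then $g=\tau$. Also $h=0$, because $N\ge3$ makes $H$ orthogonal to
both $1$ and $Q$. Now $(1,0)$ has weight $e^{\Lambda\tau/2}$, and each other
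value has weight at most $1$.

If $m$ is separable and $B$-smooth, the entries are independent with means of
absolute value at most $\tanh(B/2)$. Hence $g\le\tau/4$. Whatever $h$ is, the
weight of $(1,0)$ divided by the weight of $(0,1)$ is
$e^{\Lambda(2g-\tau)}\le e^{-\Lambda\tau/2}$.

Taking $\Lambda$ large and then $J$ large gives (a)--(c). Flipping one entry
changes the exponent in~\eqref{e:gibbs} by $O(1/J)$, which gives (d).
\end{proof}

We will bound the loss to individuals other than the target with the following
observation.

\begin{lemma}\label{l:flip}
Suppose that $x_i$ takes two values, and that switching between them always
changes $\mu(\x)$ by a factor of at most $e^\eta$. Then
$\sigma_i(B)\le B+2\eta$.
\end{lemma}

\begin{proof}
For a $B$-smooth $m$, write
$\E[m\mid x_i=s]=\sum_{\x:x_i=s}\mu(\x)m(\x)\big/\sum_{\x:x_i=s}\mu(\x)$.
Switching $s$ changes the numerator by a factor of at most $e^{B+\eta}$ and the
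denominator by a factor of at most $e^\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lattice}]
Two incomparable elements of $X$, with their meet and join, form a sublattice
isomorphic to $\{0,1\}^2$. The target's record will lie in it. Take $(c,\xi)$
from Lemma~\ref{l:parity}, and encode the values $\pm1$ by two comparable
elements of $X$. To define $m_*$ on all databases, compose it with a map
$X\to\{\pm1\}$ that inverts this encoding. Let $x_a$ be a noisy copy of $c$: its
two bits are drawn independently given $(c,\xi)$, and each agrees with the
corresponding bit of $c$ with odds $e^{\theta/2}$ to $1$. The joint law of
$(c,\xi,x_a)$ is affiliated. By Lemma~\ref{l:fkg}(b), so is the law $\mu$ of
$(\xi,x_a)$.

Put $R_c(z)=\Pr(x_a=z\mid c)/\Pr(x_a=z\mid c=(0,1))$. For $c\ne(1,0)$, all values
of $R_c$ lie in $[e^{-\theta/2},e^{\theta/2}]$. The function $R_{(1,0)}$ has
maximum $e^\theta$ and minimum $e^{-\theta}$. For a positive function $m(\xi)$,
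let $P_m$ be the law of $c$ after tilting by $m$. Bayes' rule and property~(a)
give
\[
 \frac{\mu^z(m)}{\mu(m)}=\frac{\sum_cP_m(c)R_c(z)}{\sum_c\Pr(c)R_c(z)}
 =\bigl(1+O(\eta)\bigr)\sum_cP_m(c)R_c(z),
\]
where the implied constants depend only on $\theta$.

For $m=m_*$, property~(b) yields $\nu_a(\eps)\ge2\theta-O(\eta)$. For a
separable $B$-smooth $m(\xi)$, property~(c) shows that the logarithm of the
right side is at most $\theta/2+O(\eta)$ in absolute value. A factor depending
on $x_a$ adds at most $B$ to~\eqref{e:nu}. So
$\sigma_a(B)\le B+\theta+O(\eta)$. Property~(d) and Lemma~\ref{l:flip} give
$\sigma_i(B)\le B+2\eta$ for $i\ne a$. Choosing $\eta$ small proves the three
inequalities.

Given $t$ and $\kappa$, take $\theta=0.6t$, $B=0.3t$, $\delta=0.1t$ and
$\eps=B/\kappa$. Then $\sigma(\kappa\eps)\le t$, while $\nu(\eps)\ge1.1t$.
\end{proof}

No reduction of $\eps$, then, preserves the target. The next theorem shows that
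for records made of ordered attributes, it is enough to double the target as
well.

\begin{theorem}\label{t:attributes}
Let $X=\{0,\dots,q-1\}^d$, where $q,d\ge2$. Every affiliated prior on $X^n$
satisfies
\[
 \nu_a(\eps)\le2\,\sigma_a\bigl(d\log_2(2q-2)\,\eps\bigr)
 \qquad\text{for all $a$ and all $\eps>0$}.
\]
Conversely, suppose that positive constants $C,\kappa$ satisfy
$\nu(\eps)\le C\sigma(\kappa\eps)$ for all $n$, all affiliated priors on $X^n$
and all $\eps>0$. Then $C\ge2$ and $C\kappa\ge\sqrt d$.
\end{theorem}

\begin{proof}
Let $m$ be $\eps$-smooth and put $B=\eps\log_2(2q-2)$. First let $z_0<z_1$ be
possible values of $x_a$, and condition on the sublattice
$\{x_a\in\{z_0,z_1\}\}$. Regard $x_a$ as one binary record, and regard each
attribute of every other individual as a record of its own. The prior is still
affiliated and $m$ is still $\eps$-smooth, so Theorem~\ref{t:upper}(i) applies.
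A separable $B$-smooth function of the attributes is a separable $dB$-smooth
function of the original records. Hence
$|\ln\mu^{z_1}(m)-\ln\mu^{z_0}(m)|\le\sigma_a(dB)$. If $z_0$ and $z_1$ are
incomparable, then $z_0\wedge z_1$ is also a possible value, and we compare each
of them with it. This proves the upper bound.

The inequality $C\ge2$ follows from Theorem~\ref{t:lattice} with $\theta=1$,
$B=\kappa\eps$ and $\eps,\delta\to0$.

For the last assertion, view a block of $N$ records in $\{0,1\}^d$ as an
$N\times d$ matrix $\mathbf w$. Let $\alpha^0$ be uniform. Under $\alpha^1$, each
column independently is all ones with probability $p\in(0,1)$ and is uniform
otherwise. Then $\ln\alpha^j(\mathbf w)$ is a function of $j$ plus
$\gamma j\sum_l\prod_iw_{il}$, where $\gamma=\ln\bigl(1+2^Np/(1-p)\bigr)>0$. This
is supermodular, so the pair is affiliated.

Under $\alpha^1$, a single record consists of independent bits of mean
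$(1+p)/2$. Its $\chi^2$-divergence from the uniform distribution is
$(1+p^2)^d-1$, so $T\le\frac N2\sqrt{(1+p^2)^d-1}$. Let $F$ be the largest
number of non-zero entries in a column. It changes by at most $1$ when one record
changes. As $N\to\infty$, the law of large numbers gives
$W/N\to\frac12\bigl(1-(1-p)^d\bigr)$. Lemma~\ref{l:amplify}, used with $b=1$ and
$b=\kappa$, shows that $W\le C\kappa T$. Thus
\[
 C\kappa\ge\frac{1-(1-p)^d}{\sqrt{(1+p^2)^d-1}},
\]
and the right side tends to $\sqrt d$ as $p\to0$.
\end{proof}

\section{Associated Distributions}\label{s:assoc}

A distribution is \emph{associated} if $\mu(fg)\ge\mu(f)\mu(g)$ for all
increasing $f$ and $g$. This is the conclusion of the FKG inequality, which is
the tool behind the theorem of~\cite{GK}. It is therefore natural to ask whether
association would suffice. Their proof applies the inequality to a tilted prior,
however, and the next theorem shows that this distinction matters. Recall that
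independent non-constant records have $\sigma(B)=B$.

\begin{theorem}\label{t:assoc}
For all $\eps,B,\delta,R>0$ there is an associated prior on some $\{0,1\}^n$ with
$\sigma(B)\le B+\delta$ and $\nu(\eps)\ge R$.
\end{theorem}

\begin{proof}
Take $(c,\xi)$ from Lemma~\ref{l:parity}, with $\eta\le\delta/2$ to be chosen,
and recode $\xi$ as bits. Let $x_a$ be an independent fair bit, and define the
hidden bit
\[
 y=c_2\vee(c_1\wedge x_a).
\]
It equals $x_a$ when $c=(1,0)$, and it does not depend on $x_a$ otherwise. Let
$\zeta_1,\dots,\zeta_M$ be conditionally independent noisy copies of $y$, each
agreeing with $y$ with odds $e^{\delta/2}$ to $1$. The database is
$(x_a,\xi,\zeta)$. Every record is an increasing function of $(c,\xi)$, $x_a$,
and independent uniform variables that generate the noise. The law of $(c,\xi)$
is associated by Lemma~\ref{l:fkg}(a). Association is preserved by adjoining
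independent real variables and by increasing maps~\cite{EPW}. So the prior is
associated.

Lemma~\ref{l:flip} gives $\sigma_i(B)\le B+\delta$ for every $i\ne a$. For a
function $m=m_a(x_a)\,m'(\xi)\,m''(\zeta)$, let $P_{m'}$ be the law of $c$ after
tilting by $m'$, and put $A_j=\E[m''\mid y=j]$. Then
\[
 \mu^z(m)=m_a(z)\,\mu(m')\sum_cP_{m'}(c)\,A_{c_2\vee(c_1\wedge z)} .
\]
Only the term $c=(1,0)$ of the sum depends on $z$. If $m$ is separable and
$B$-smooth, this term has $P_{m'}(c)\le\eta$, and $A_0,A_1$ are within a factor
$e^{MB}$ of each other. Hence $\sigma_a(B)\le B+\ln(1+\eta e^{MB})$.

Now take $m_a=1$, $m'=m_*$ and $m''=\exp(\eps\sum_l\zeta_l)$. Their product is
$\eps$-smooth. Here $A_j=\beta_j^M$, where $\beta_1>\beta_0>0$ depend only on
$\eps$ and $\delta$. For fixed $M$, Lemma~\ref{l:parity}(b) shows that
$\mu^1(m)/\mu^0(m)\to(\beta_1/\beta_0)^M$ as $\eta\to0$. Choose $M$ with
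$M\ln(\beta_1/\beta_0)>R$, and then choose $\eta$ small enough.
\end{proof}

\section{Conclusion}

Among finite distributive lattices, the chains are exactly those for which an
inferential privacy target can be certified under every affiliated prior by
checking separable events and reducing $\eps$ by a constant factor. For chains
with at least three values, that factor tends to $2$ as the target tends to
zero. Two quantitative questions remain.

\medskip\noindent
{\bf Large targets on long chains:} Our upper bound on the margin is logarithmic
in the smaller of $q$ and $2+t$, while the lower bound is $2$. We do not know
whether one constant bounds the margin for all $q$ and $t$.

\medskip\noindent
{\bf Many attributes:} Once the target is doubled, the factor needed in $\eps$
for records of $d$ bits lies between $\sqrt d/2$ and $d$. The upper bound treats
the attributes of a person as if they belonged to different people. Can an
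argument that works with whole records reach $O(\sqrt d)$?

\appendix

\section{Appendix to \S\ref{s:chains}: Affiliated Distributions on Chains}
\label{a:chains}

Here we prove Theorem~\ref{t:upper} under conditions (ii) and (iii), keeping the
notation of \S\ref{s:chains}. Since $x_a$ is not constant, we have
$B\le\sigma(B)\le t$. The hypothesis $\sigma(B)\le t$ also gives
\begin{equation}\label{e:hyp}
 e^{-t}\mu(k)\le\E[k\mid x_j=s]\le e^t\mu(k)
\end{equation}
for every separable $B$-smooth $k$, every individual $j$ and every possible
value $s$. This is because $\mu(k)$ is an average of these conditional means.

\subsection{The factor two for small targets}

The hypothesis controls the marginals of $\mu$, whereas
Lemma~\ref{l:compare}(a) involves those of $\mu^0$. Affiliation lets us pass from
one to the other, even if $z_0$ is a very unlikely value.

\begin{lemma}\label{l:overlap}
Let $k$ be increasing, separable and $B$-smooth. Let $p$ be the law of $x_i$
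under $\mu^0$, and let $p'$ be its law under $\mu^0$ tilted by $k$. Then
$\sum_s\min\{p(s),p'(s)\}\ge e^{-2t}$.
\end{lemma}

\begin{proof}
If $i=a$ then $p=p'$, so let $i\ne a$. Scale $k$ so that $\mu(k)=1$. The function
$f(z,s)=\E[k\mid x_a=z,\,x_i=s]$ is increasing on the support of $(x_a,x_i)$, by
Lemma~\ref{l:fkg}(b). From~\eqref{e:hyp},
\[
 p'(s)=p(s)f(z_0,s)/\mu^0(k)\ge e^{-t}p(s)f(z_0,s).
\]
Put $g=\min\{1,e^{-t}f(x_a,x_i)\}$, and let $\bot$ be the smallest possible value
of $x_a$. Since $g$ is increasing, Lemma~\ref{l:fkg}(b) gives
\[
 \sum_s\min\{p(s),p'(s)\}\ge\mu^0(g)\ge\mu^\bot(g).
\]
Whenever $(\bot,s)$ is in the support, monotonicity and~\eqref{e:hyp} give
$f(\bot,s)\le\E[k\mid x_i=s]\le e^t$. So $g=e^{-t}f$ on the event $x_a=\bot$,
and $\mu^\bot(g)=e^{-t}\mu^\bot(k)\ge e^{-2t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper} under condition (ii)]
Put $A=B/2$ and $\rho=\mu^0$. We spend half of $B$ on a threshold set by the
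second copy, and half on the rank of the record:
\[
 \ln K_i(x,y)=A\,\one[x>y]+A\Pr\nolimits_{\mu^0}(x_i\le x).
\]
Each $K(\cdot,\y)$ is increasing and $B$-smooth. Fix $i$, $u<v$ and $\y_{-i}$.
Let $p$ be the law of $x_i$ under $\mu^0$, let $p'$ be as in~\eqref{e:Z}, and
let $I=\{s:u<s\le v\}$.

The first term of the surplus is $A+Ap(I)$. The ratio $K_i(s,u)/K_i(s,v)$ equals
$e^A$ for $s\in I$ and $1$ otherwise. So
\[
 \ln\frac{Z(u,\y_{-i})}{Z(v,\y_{-i})}
 =A+\ln\bigl(1-(1-e^{-A})\,p'(X\setminus I)\bigr)
 \le A-(1-e^{-A})\,p'(X\setminus I).
\]
Using $A\ge1-e^{-A}$ and then Lemma~\ref{l:overlap}, we obtain
\[
 \Delta\ge(1-e^{-A})\bigl(p(I)+p'(X\setminus I)\bigr)\ge(1-e^{-A})e^{-2t}.
\]
Finally, $1-e^{-A}\ge Ae^{-A/2}$ and $A\le t/2$. Hence
$\Delta\ge\frac B2e^{-3t}\ge\eps$, and Lemma~\ref{l:compare}(a) applies.
\end{proof}

\subsection{A logarithmic factor for large targets}

For condition (iii) we group the values of each record into $O(1+t)$ levels,
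according to the probability of their upper tails. The kernel from condition (i)
handles values in different levels. Within one level, a threshold is enough.

\begin{proof}[Proof of Theorem~\ref{t:upper} under condition (iii)]
Put $M=\lceil2t\rceil+1$ and $G_i(s)=\Pr_\mu(x_i\ge s)$. Define the level
\[
 \ell_i(s)=\min\bigl\{M,\ \lfloor\log_2(1/G_i(s))\rfloor\bigr\},
\]
with $\ell_i(s)=M$ if $G_i(s)=0$. This is an increasing map from $X$ to
$\{0,\dots,M\}$. Take $\rho=\mu$ and
\[
 \ln K_i(x,y)=2\eps\,\one[x\ge y]+\eps\,\psi\bigl(\ell_i(x)-\ell_i(y)\bigr).
\]
This is increasing in $x$. By~\eqref{e:psi} and $M\le2t+2$, it varies with $x$ by
at most
\[
 \eps\bigl(2+\log_2(2M)\bigr)\le\eps\bigl(4+\log_2(1+t)\bigr)\le B/2 .
\]
By Lemma~\ref{l:compare}(b), it remains to show that $\Delta\ge\eps$. Fix $i$,
$u<v$ and $\y_{-i}$.

Suppose first that $j=\ell_i(v)-\ell_i(u)$ is positive. The first term of the
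surplus is $2\eps+2\eps\psi(j)$. By~\eqref{e:psi}, every $s$ satisfies
$\ln\bigl(K_i(s,u)/K_i(s,v)\bigr)\le2\eps+\eps(2\psi(j)-1)$. Then~\eqref{e:Z}
gives $\Delta\ge\eps$.

Now suppose that $\ell_i(u)=\ell_i(v)$. Let $I=\{s:u\le s<v\}$, and let $p'$ be
as in~\eqref{e:Z}. Then
\[
 \Delta=2\eps-\ln\bigl(1+(e^{2\eps}-1)\,p'(I)\bigr),
\]
so it suffices to prove that $p'(I)\le1/(1+e^\eps)$.

If the common level is less than $M$, then $G_i(v)>G_i(u)/2$. This means that
$\Pr_\mu(x_i\in I)<\Pr_\mu(x_i\ge v)$. The tilt that defines $p'$ is
$e^{2\eps\one[x_i\ge v]}$ times an increasing function. By
Lemma~\ref{l:fkg}(b), the conditional mean of that function is increasing in
$x_i$. Therefore $p'(\{s:s\ge v\})\ge e^{2\eps}p'(I)$, and so
$p'(I)\le1/(1+e^{2\eps})$.

If the common level is $M$, then $G_i(u)\le2^{-M}$. Condition (iii) gives
$\eps\le B/8\le t/8$. By~\eqref{e:hyp},
\[
 p'(I)\le e^t\,2^{-M}\le\tfrac12(e/4)^t\le\tfrac12e^{-t/8}\le\frac1{1+e^\eps}.
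 \qedhere
\]
\end{proof}

\end{document}
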